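# Nonconvex Domains on Which Variational-Like Inequality Problems Are Always Solvable

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational-like inequality replaces the difference $u-x$ in a variational inequality by a continuous kernel $\tau(u,x)$. The compact sets $K\subset\mathbf R^n$, $n\ge2$, on which some kernel makes the problem solvable for every continuous operator are determined under two nondegeneracy assumptions: $\tau$ vanishes exactly on the diagonal, and $\tau(K,x)$ spans $\mathbf R^n$ for each $x$. They are the sets whose interior is dense and is acyclic, both globally and near each boundary point, up to torsion of bounded order. Such a set need not be contractible or an absolute neighborhood retract. For $n=2,3$ they are exactly the solids bounded by a topological sphere. Without the spanning assumption, it is shown that a triple branching of $K$ still excludes every kernel, and that the least number of components of an always solvable kernel on the $n$-ball is $\min\{n,3\}$.

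## 1. Introduction

By the theorem of Hartman and Stampacchia [5], a variational inequality with a continuous operator on a compact convex set has a solution. Parida and Sen [13] replaced the difference $u-x$ in this problem by a kernel $\tau(u,x)$. Their existence results, like those of Parida, Sahoo and Kumar [12] and of Yang and Chen [16], keep the domain convex. Yao [17] used the fixed point theorem of Eilenberg and Montgomery [4] to admit any compact contractible absolute neighborhood retract, provided that certain sets of minimizers defined by the kernel are contractible.

This leaves open which nonconvex domains actually possess a suitable kernel. Later work supplies particular classes, such as the geodesically convex subsets of Hadamard manifolds treated by Németh [11]. The closest necessary and sufficient condition known to us concerns a different problem, posed with Clarke's tangent cones instead of a kernel. There solvability on Lipschitz domains is governed by the Euler characteristic; see Ben-El-Mechaiekh and Kryszewski [1] and Cornet and Czarnecki [3]. A kernel compares $x$ with every other point of the domain, and it turns out to impose much stronger conditions.

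The purpose of this paper is to find the exact limit of Yao's extension for a fixed domain. Some restriction on the kernel is needed, since $\tau\equiv0$ makes every point a solution. We retain two properties that $u-x$ has on any solid set: the kernel vanishes only for $u=x$, and its values span $\mathbf R^n$ for each fixed $x$. We prove that a compact set in $\mathbf R^n$, $n\ge2$, carries such a kernel with all problems solvable if and only if it is a *homology cell* of some finite exponent (Definition 2.1 and Theorem 3.3.2). No regularity of the set is assumed. For these kernels Yao's hypothesis on the domain is therefore neither necessary nor sufficient.

Section 2 defines homology cells, states the classical theorems that we use, and proves two topological lemmas.

Section 3 contains the main result. In Section 3.1 we characterize the nondegenerate kernels for which every problem is solvable, and show that they also handle Yao's contractible-valued operators. In Section 3.2 we deduce that the domain is a homology cell. In Section 3.3 we construct a kernel on an arbitrary homology cell.

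In Section 4 the spanning assumption is dropped and the kernel may have any number of components. We do not classify the domains in this generality. We prove an obstruction that applies to many contractible polyhedra, find the least number of components on a ball, and show that the main result fails without the spanning assumption.

Section 5 applies the main result to dimensions two and three, to manifolds and polyhedra, and to Yao's hypothesis on the sets of minimizers.

## 2. Notations and Preliminaries

We write $B(x,\epsilon)$ for an open Euclidean ball, $S^m$ for the unit sphere of $\mathbf R^{m+1}$, and $\Delta$ for the diagonal of $\mathbf R^n\times\mathbf R^n$. For a cone $T$, let $T^*=\{w:\langle w,v\rangle\ge0,\ \forall\,v\in T\}$.

Homology is singular, and $\tilde H_j$ is reduced homology. Cohomology is Čech cohomology. On the spaces used here it equals sheaf cohomology, and on open sets and polyhedra it equals singular cohomology [2]. Coefficients are integers unless indicated. An integer $d$ *kills* a group $A$ if $dA=0$.

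For $n\ge2$ we fix a generator $\iota$ of $H^{n-1}(\mathbf R^n\setminus0)$ and denote its coboundary in $H^n(\mathbf R^n,\mathbf R^n\setminus0)$ by $\kappa$. The Brouwer degree at $0$ of a map $g$ on a bounded open set $O$ is $\deg(g,O)$.

**Definition 2.1** *Let $K\subset\mathbf R^n$ be nonempty and compact, $U=\operatorname{int}(K)$, and $d$ a positive integer. We call $K$ a homology cell of exponent $d$ if*

(i) *$U$ is dense in $K$,*

(ii) *$d$ kills $\tilde H_j(U)$ for all $j$,*

(iii) *for each $x\in K$ and $\epsilon>0$ there is a $\delta\in(0,\epsilon)$ such that $d$ kills the image of $\tilde H_j(U\cap B(x,\delta))\to\tilde H_j(U\cap B(x,\epsilon))$ for all $j$.*

The exponent is not required to be minimal. Since $\tilde H_0$ is free, $U$ is connected, and in (iii) the set $U\cap B(x,\delta)$ lies in one component of $U\cap B(x,\epsilon)$. For $d=1$, condition (iii) is the integral form of the uniform local connectedness in Wilder's theory of generalized manifolds [15].

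**Theorem 2.2** (Hopf; see [8, Chapters VI and VIII]) *Let $n\ge2$.*

(i) *A continuous map from a closed subset of $S^{n-1}$ into $\mathbf R^n\setminus0$ extends to a continuous map $S^{n-1}\to\mathbf R^n\setminus0$.*

(ii) *Let $Z\subset K\subset\mathbf R^n$ be compact sets with $K\setminus Z$ open in $\mathbf R^n$, and let $g:K\to\mathbf R^n$ be continuous with no zero in $Z$. The following are equivalent: $g|Z$ has a continuous zero-free extension to $K$; the class $(g|Z)^*\iota$ is a restriction from $H^{n-1}(K)$; $\deg(g,O)=0$ for every component $O$ of $K\setminus Z$.*

**Theorem 2.3** (Vietoris and Begle; see [14, 6.9.15]) *A continuous surjection between compact metric spaces with contractible fibers induces isomorphisms in cohomology.*

**Theorem 2.4** (Duality; see [14, 6.2.17]) *Let $O\subset\mathbf R^n$ be bounded and open, and let $\omega(u,x)=u-x$. The slant product $z\mapsto\omega^*\kappa/z$, formed on neighborhoods of $(\bar O,\partial O)$, is an isomorphism $H_j(O)\to H^{n-j}(\bar O,\partial O)$.*

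**Theorem 2.5** (Moore [10]; Wilder [15, Chapters IX and X]) *Let $U\subset\mathbf R^n$, $n=2$ or $3$, be a nonempty bounded open set whose reduced homology mod 2 vanishes. Suppose that for each $\epsilon>0$ there is a $\delta>0$ such that every reduced mod 2 cycle in $U$ of diameter less than $\delta$ bounds a chain in $U$ of diameter less than $\epsilon$. Then $\partial U$ is homeomorphic to $S^{n-1}$.*

The next lemma combines standard obstruction theory [7, Chapter VI] with Sullivan's localization of a sphere by a mapping telescope (see [6]).

**Lemma 2.6** *Let $Y_0\subset Y$ be relatively closed subsets of an open set $\Omega$ in a Euclidean space. Let $g_0,g_1:\Omega\to S^m$, $m\ge1$, be continuous and agree on $Y_0$. Suppose that for every $j$ and every abelian group $A$, some power of $d$ kills $H^j(Y,Y_0;A)$. Then $hg_0|Y\simeq hg_1|Y$ for some $h:S^m\to S^m$ whose degree is a power of $d$. If $d=1$, then $h$ can be the identity.*

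**Proof.** Fix a self-map $h_d$ of $S^m$ of degree $d$, with $h_1$ the identity. Let $\pi=\pi_j(S^m)$. The direct limit $\pi'$ of $\pi$ under $(h_d)_*$ is a homotopy group of the telescope of $h_d$, and hence a $\mathbf Z[1/d]$-module [6, Chapter II]. If $D$ is a power of $d$, the canonical map $\pi\to\pi'$ is thus $D$ times a homomorphism. Since $\pi$ is finitely presented, this already holds at a finite stage:
$$(h_d^k)_*=D\varphi\quad\text{for some }k\text{ and some endomorphism }\varphi\text{ of }\pi.\tag{1}$$

Consider pairs $(P,P_0)$ of closed, locally finite polyhedral neighborhoods of $(Y,Y_0)$ in $\Omega$. By tautness, $H^j(Y,Y_0;\pi)$ is the direct limit of the groups $H^j(P,P_0;\pi)$. We show by induction on $j$ that, for some pair and some iterate $h$ of $h_d$, the maps $hg_0$ and $hg_1$ are homotopic on the union of $P_0$ and the $j$-skeleton of $P$.

For $j=0$, take $P_0$ so small that $g_0$ and $g_1$ are nowhere antipodal on it. Given a homotopy at stage $j-1$, the obstruction to reaching stage $j$ is a class $c\in H^j(P,P_0;\pi)$. It is natural under restriction and under composition with self-maps of $S^m$. After shrinking the pair, $Dc=0$ for some power $D$ of $d$. Composing with the map in (1) changes the obstruction to $\varphi_*(Dc)=0$. The induction ends at $j=\dim\Omega$. □

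**Lemma 2.7** *Let $K$ be a homology cell of exponent $d$, let $p\in U=\operatorname{int}(K)$, and put*
$$Y=(K\times\partial K)\setminus\Delta,\qquad Y_0=\{p\}\times\partial K.$$
*Then for every $j$ and every abelian group $A$, some power of $d$ kills $H^j(Y,Y_0;A)$.*

**Proof.** Call a homomorphism a *$d$-isomorphism* if a power of $d$ kills its kernel and cokernel. By the exact sequence of the pair, it suffices to show that both restrictions
$$H^j(Y;A)\longrightarrow H^j(U\times\partial K;A)\longrightarrow H^j(Y_0;A)\tag{2}$$
are $d$-isomorphisms for all $j$. For $W\subset\mathbf R^n$ open and $M$ compact, the projection $W\times M\to W$ has a natural Leray spectral sequence
$$E_2^{ab}=H^a(W;H^b(M;A))\ \Longrightarrow\ H^{a+b}(W\times M;A).\tag{3}$$

First take $W=U$ and $M=\partial K$. By Definition 2.1(ii) and the universal coefficient theorem, $d^2$ kills $E_2^{ab}$ for $a>0$. Also $E_2^{0b}=H^b(\partial K;A)$. The second map in (2) is the edge homomorphism, so it is a $d$-isomorphism.

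Next let $i:U\times\partial K\to Y$ be the inclusion. The stalk of $R^qi_*A$ at $(u,x)\in Y$ is the direct limit, as $\epsilon\to0$, of $H^q(W_\epsilon\times M_\epsilon;A)$, where
$$W_\epsilon=U\cap B(u,\epsilon)\ne\emptyset,\qquad M_\epsilon=\partial K\cap\bar B(x,\epsilon).$$
We pass to the limit in (3).

Let $a>0$, and let $\xi$ be a class of degree $a$ on $W_\epsilon$ with any coefficients. By Definition 2.1(iii), the restriction of $d\xi$ to some $W_\delta$ lies in the Ext term of the universal coefficient sequence. That term is zero if $a=1$. If $a>1$, a second use of (iii) shows that $d^2\xi$ vanishes on a still smaller set. Thus $d^2$ kills the limit of $E_2^{ab}$.

For $a=0$, every locally constant function on $W_\epsilon$ becomes constant on some $W_\delta$. The limit of $E_2^{0b}$ is therefore $\varinjlim H^b(M_\epsilon;A)=H^b(\{x\};A)$.

It follows that $i_*A=A$ and that $d^{2q}$ kills the sheaf $R^qi_*A$ for $q>0$. The Leray spectral sequence of $i$ now shows that the first map in (2) is a $d$-isomorphism. □

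## 3. The Variational-Like Inequality Problem on a Nonconvex Set

We first recall the problems under discussion. Let $K\subset\mathbf R^n$ be a compact set with at least two points. Given continuous maps $\tau:K\times K\to\mathbf R^N$ and $f:K\to\mathbf R^N$, the *variational-like inequality problem* $VLIP(f,\tau,K)$ asks for $\bar x\in K$ with
$$\langle f(\bar x),\tau(u,\bar x)\rangle\ge0,\quad\forall\,u\in K.$$
More generally, let $F$ be a point-to-set mapping from $K$ into $C\subset\mathbf R^m$, and let $\theta:K\times C\to\mathbf R^N$ be continuous. The problem $GVIP(F,\theta,\tau,K,C)$ of [13, 17], where $N=n$, asks for $\bar x\in K$ and $\bar y\in F(\bar x)$ with
$$\langle\theta(\bar x,\bar y),\tau(u,\bar x)\rangle\ge0,\quad\forall\,u\in K.$$

For $\tau(u,x)=u-x$, a familiar argument shows that convexity cannot be dispensed with. If $b\notin K$ lies in the convex hull of $K$, a solution for $f(x)=x-b$ would satisfy $\langle\bar x-b,b-\bar x\rangle\ge0$, which is impossible. In particular, Corollary 3.1.5 of [17], which uses this kernel on an arbitrary compact contractible absolute neighborhood retract, holds only for convex $K$. Any gain in the class of domains must come from the choice of $\tau$.

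Throughout this section $n\ge2$ and $U=\operatorname{int}(K)$.

### 3.1. Problem Formulation and an Existence Criterion

**Definition 3.1.1** *A kernel on $K$ is a continuous map $\tau:K\times K\to\mathbf R^N$ such that $\tau(u,x)=0$ if and only if $u=x$. It is said to be*

(i) *nondegenerate if $N=n$ and $\tau(K,x)$ spans $\mathbf R^n$ for every $x\in K$,*

(ii) *universal if $VLIP(f,\tau,K)$ has a solution for every continuous $f$.*

For example, if $U\ne\emptyset$ and $N=n$, then every kernel that is one-to-one in $u$ is nondegenerate, by invariance of domain.

For a kernel $\tau$, let $T(x)$ be the closed convex cone generated by $\tau(K,x)$, and let $V(x)$ be its linear span. A point $x$ solves $VLIP(f,\tau,K)$ exactly when $f(x)\in T(x)^*$. Fix a dense sequence $u_1,u_2,\dots$ in $K$ and put
$$Z=\{x\in K:T(x)\ne V(x)\},\qquad s(x)=\sum_i2^{-i}\tau(u_i,x),$$
$$G(x,v)=\sum_i2^{-i}\max\{0,-\langle v,\tau(u_i,x)\rangle\}\,\tau(u_i,x).$$
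The maps $s$ and $G$ are continuous, with values in $T(x)$, and
$$\langle v,G(x,v)\rangle<0\quad\text{whenever }v\notin T(x)^*.\tag{4}$$
By a *selection* we mean a continuous map $g$ on $K$ with $g(x)\in T(x)$ for all $x$.

**Lemma 3.1.2** *Let $\tau$ be any kernel on $K$.*

(i) *$\tau$ is universal if and only if every selection has a zero.*

(ii) *If $x\in Z$, $v\in T(x)$ and $t>0$, then $v+ts(x)\ne0$.*

(iii) *If $\tau$ is universal, then $K\setminus Z$ is dense in $K$.*

**Proof.** (i) If $g$ is a selection and $x$ solves $VLIP(-g,\tau,K)$, then $-\|g(x)\|^2\ge0$. Conversely, if $VLIP(f,\tau,K)$ has no solution, then $x\mapsto G(x,f(x))$ is a zero-free selection by (4).

(ii) Since $T(x)$ is a proper closed convex cone in $V(x)$, there is a nonzero $w\in V(x)\cap T(x)^*$. The function $\langle w,\tau(\cdot,x)\rangle$ is nonnegative and not identically zero. Hence $\langle w,s(x)\rangle>0$, and so $\langle w,v+ts(x)\rangle>0$.

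(iii) Otherwise there are a point $p$ and a continuous function $\chi\ge0$ on $K$ with $\chi(p)=1$ and $\chi=0$ outside $Z$. By (ii), the selection $\tau(p,x)+\chi(x)s(x)$ has no zero. □

Let $N=n$ and $p\in U$. The *degree of $\tau$ at $p$*, written $\deg_p\tau$, is the index of the isolated zero $p$ of $\tau(\cdot,p)$. It is locally constant in $p$. On a small sphere $\|z\|=r$ we have the zero-free homotopy
$$z\longmapsto\tau(p+(1-t)z,\;p-tz),\qquad0\le t\le1.\tag{5}$$
Hence the index of $\tau(p,\cdot)$ at $p$ is $(-1)^n\deg_p\tau$.

**Theorem 3.1.3** *For a nondegenerate kernel $\tau$ on $K$, the following are equivalent:*

(i) *$\tau$ is universal,*

(ii) *$\deg_p\tau\ne0$ for some $p\in U$, and for each $x\in\partial K$ there is a $w\ne0$ with $\langle w,\tau(u,x)\rangle\ge0$ for all $u\in K$,*

(iii) *$GVIP(F,\theta,\tau,K,C)$ has a solution whenever $\theta$ is continuous and $F$ has a compact graph and nonempty contractible values.*

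*When these hold, $U$ is connected and dense in $K$.*

**Proof.** Here $x\in Z$ if and only if $T(x)^*$ contains a unit vector. So $Z$ is closed, and the second condition in (ii) says that $\partial K\subset Z$.

(i) $\Rightarrow$ (ii). The set $O=K\setminus Z$ is relatively open and dense in $K$, and $T(x)=\mathbf R^n$ on it.

Suppose that $p\in O\cap\partial K$. Choose a closed ball $D$ centered at $p$ with $K\cap D\subset O$, and a point $b\in\operatorname{int}(D)\setminus K$. By Theorem 2.2(i), the restriction of $\tau(p,\cdot)$ to $K\cap\partial D$ has a zero-free extension $e$ to $\partial D$. Let $\rho:K\cap D\to\partial D$ be the radial projection from $b$. The map equal to $e\rho$ on $K\cap D$ and to $\tau(p,\cdot)$ elsewhere is a zero-free selection, contrary to Lemma 3.1.2(i). Hence $\partial K\subset Z$, and $O$ is open in $\mathbf R^n$.

The map $s$ has no zero in $Z$, and any continuous extension of $s|Z$ to $K$ is a selection. By Theorem 2.2(ii), there is a component $O_1$ of $O$ with $\deg(s,O_1)\ne0$. Let $p\in O$ be arbitrary. By Lemma 3.1.2(ii), the linear homotopy from $\tau(p,\cdot)$ to $s$ has no zero in $Z\supset\partial O_1$. Thus $\deg(\tau(p,\cdot),O_1)\ne0$. The only zero of $\tau(p,\cdot)$ is $p$, so $p\in O_1$ and $\deg_p\tau\ne0$.

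This proves (ii). It also shows that $O$ is connected. Since $O\subset U\subset\bar O=K$, the last assertion follows.

(ii) $\Rightarrow$ (iii). Let $\Gamma$ be the graph of $F$, let $\pi:\Gamma\to K$ be the projection, and let $\Gamma_0=\pi^{-1}(\partial K)$. If there is no solution, then $g(x,y)=G(x,\theta(x,y))$ has no zero on $\Gamma$, by (4). By Lemma 3.1.2(ii), linear homotopies give
$$g\simeq s\circ\pi\simeq\tau(p,\cdot)\circ\pi\quad\text{as maps }\Gamma_0\to\mathbf R^n\setminus0.$$
Theorem 2.3 applies both to $\Gamma\to K$ and to $\Gamma_0\to\partial K$. Hence $(\tau(p,\cdot)|\partial K)^*\iota$ is a restriction from $H^{n-1}(K)$. By Theorem 2.2(ii), $\tau(p,\cdot)$ has degree zero on the component of $U$ containing $p$. This contradicts $\deg_p\tau\ne0$.

(iii) $\Rightarrow$ (i). Take $C$ to be a point. □

For a universal nondegenerate kernel, $\deg_p\tau$ is therefore independent of $p$. We denote it by $\deg\tau$.

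**Remarks.**

(i) For $\tau(u,x)=u-x$, condition (ii) is the classical description of convex bodies by supporting hyperplanes.

(ii) An upper continuous and uniformly compact mapping from $K$ into a closed set $C$, as in [17], has a compact graph. So (iii) covers the operators of [17, Corollary 3.1.4].

(iii) A set with a universal kernel has the fixed point property. Indeed, for continuous $\phi:K\to K$, the selection $x\mapsto\tau(\phi(x),x)$ must vanish somewhere.

### 3.2. Necessary Conditions on the Domain

The kernel represents $\deg\tau$ times the cohomology class of the diagonal. The next lemma exploits this through duality, as in the usual proofs of the Lefschetz fixed point formula.

**Lemma 3.2.1** *Let $\tau$ be a universal nondegenerate kernel on $K$, and let $W\subset O\subset U$ be nonempty open sets. Suppose that there is a continuous $\sigma:K\to\mathbf R^n$ such that*
$$(1-t)\tau(u,x)+t\sigma(x)\ne0,\quad\forall\,u\in W,\ x\in\partial O,\ t\in[0,1].\tag{6}$$
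*Then $\deg\tau$ kills the image of $\tilde H_j(W)\to\tilde H_j(O)$ for all $j$.*

**Proof.** Let $\omega(u,x)=u-x$. By excision and the Künneth formula,
$$H^n(O\times O,(O\times O)\setminus\Delta)\cong H^n(O\times(\mathbf R^n,\mathbf R^n\setminus0))\cong H^0(O).$$
A class in this group is determined by its restrictions to the slices $\{u\}\times(O,O\setminus\{u\})$. On each slice $\tau$ has index $(-1)^n\deg\tau$ and $\omega$ has index $(-1)^n$. Hence
$$\tau^*\kappa=(\deg\tau)\,\omega^*\kappa.\tag{7}$$

Any element of $\tilde H_j(W)$ comes from a class $z\in\tilde H_j(L)$, where $L\subset W$ is a compact polyhedron. Extend $\tau$ and $\sigma$ continuously to $\mathbf R^n\times\mathbf R^n$ and $\mathbf R^n$. By compactness, $\partial O$ has an open neighborhood $E_0$, disjoint from $L$, such that (6) holds for $u\in L$ and $x\in E_0$. Put $E=O\cup E_0$.

By excision, $H^n(L\times(E,E_0))\cong H^n(L\times(O,O\cap E_0))$, so (7) holds in this group. By (6), we also have $\tau^*\kappa=\sigma^*\kappa$ there. Since $\sigma$ does not depend on $u$ and $z$ is a reduced class, $\sigma^*\kappa/z=0$. Thus $(\deg\tau)\,\omega^*\kappa/z=0$. Theorem 2.4 gives $(\deg\tau)z=0$ in $H_j(O)$. □

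**Theorem 3.2.2** *If $K$ carries a universal nondegenerate kernel $\tau$, then $K$ is a homology cell of exponent $|\deg\tau|$.*

**Proof.** By Theorem 3.1.3, $U$ is dense in $K$ and $\partial K\subset Z$. By Lemma 3.1.2(ii), condition (6) holds for $W=O=U$ and $\sigma=s$. This gives condition (ii) of Definition 2.1.

For condition (iii), fix $x_0\in K$ and $\epsilon>0$. Choose $c>0$ such that $\|\tau(x_0,x)\|\ge c$ on $K\cap\partial B(x_0,\epsilon)$. Then choose $\delta\in(0,\epsilon)$ and $\eta>0$ such that
$$\|\tau(u,x)-\tau(x_0,x)\|<c,\qquad\eta\|s(x)\|<c$$
for all $u\in K\cap B(x_0,\delta)$ and $x\in K$. Put
$$W=U\cap B(x_0,\delta),\qquad O=U\cap B(x_0,\epsilon),\qquad\sigma(x)=\tau(x_0,x)+\eta s(x).$$

A point $x\in\partial O$ lies in $\partial B(x_0,\epsilon)$ or in $\partial K$. In the first case the vector in (6) is at distance less than $c$ from $\tau(x_0,x)$, so it is nonzero. In the second case it is nonzero for $t=0$ because $u\ne x$, and for $t>0$ by Lemma 3.1.2(ii). Lemma 3.2.1 now gives (iii). □

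### 3.3. Construction of Kernels

We obtain a kernel by deforming the direction of $u-x$ until, for $x$ on the boundary, it no longer depends on $u$.

**Theorem 3.3.1** *Let $K\subset\mathbf R^n$ be a homology cell of exponent $d$. Then $K$ carries a universal nondegenerate kernel whose degree is a power of $d$. If $d=1$ and $\epsilon>0$ is given, the kernel can be chosen equal to $u-x$ whenever $\operatorname{dist}(x,\partial K)\ge\epsilon$.*

**Proof.** Fix $p\in U$. We may assume that $0<\epsilon\le\operatorname{dist}(p,\partial K)$. On the open set $\Omega=\{(u,x)\in\mathbf R^{2n}:x\ne u,\ x\ne p\}$ define
$$g_0(u,x)=\frac{u-x}{\|u-x\|},\qquad g_1(u,x)=\frac{p-x}{\|p-x\|}.$$
The sets $Y$ and $Y_0$ of Lemma 2.7 are closed in $\Omega$, and $g_0=g_1$ on $Y_0$. By Lemmas 2.6 and 2.7, there is a self-map $h$ of $S^{n-1}$, of degree a power of $d$, with $hg_0|Y\simeq hg_1|Y$. If $d=1$, we take $h$ to be the identity.

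Let $X=(K\times K)\setminus\Delta$ and $X_\epsilon=\{(u,x)\in X:\operatorname{dist}(x,\partial K)\ge\epsilon\}$. The sets $Y$ and $X_\epsilon$ are disjoint and closed in $X$, and the formula for $hg_0$ defines a map on all of $X$. Borsuk's homotopy extension theorem gives a continuous $\gamma:X\to S^{n-1}$ with $\gamma=hg_0$ on $X_\epsilon$ and $\gamma=hg_1$ on $Y$. For $x\in\partial K$, the unit vector $\gamma(u,x)$ is independent of $u$; call it $\nu(x)$.

Define $\tau(x,x)=0$ and
$$\tau(u,x)=\tfrac23\|u-x\|\,\gamma(u,x)+\tfrac13(u-x),\qquad u\ne x.$$
Then $\frac13\|u-x\|\le\|\tau(u,x)\|\le\|u-x\|$, so $\tau$ is a kernel. If $d=1$, it equals $u-x$ on $X_\epsilon$.

The first term dominates the second, so $\deg_p\tau=\deg h\ne0$. As $U$ is connected, $\deg_x\tau\ne0$ for every $x\in U$. Hence $\tau(K,x)$ spans $\mathbf R^n$ for these $x$.

Now let $x\in\partial K$. If $w$ is orthogonal to $\tau(K,x)$, then
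$$2\langle w,\nu(x)\rangle\|u-x\|+\langle w,u-x\rangle=0,\quad\forall\,u\in U.$$
Since $n\ge2$, the function $\|u-x\|$ is not affine on any open set. So $\langle w,\nu(x)\rangle=0$, and then $w=0$. Thus $\tau$ is nondegenerate.

Finally, $\langle\nu(x),\tau(u,x)\rangle\ge\frac13\|u-x\|\ge0$ for $x\in\partial K$ and $u\in K$. By Theorem 3.1.3, $\tau$ is universal. □

Theorems 3.1.3, 3.2.2 and 3.3.1 together give the main result.

**Theorem 3.3.2** *Let $K\subset\mathbf R^n$, $n\ge2$, be a compact set with at least two points. The following are equivalent:*

(i) *there is a nondegenerate kernel $\tau$ such that $VLIP(f,\tau,K)$ has a solution for every continuous $f$,*

(ii) *there is a nondegenerate kernel $\tau$ such that $GVIP(F,\theta,\tau,K,C)$ has a solution for every continuous $\theta$ and every $F$ with a compact graph and nonempty contractible values,*

(iii) *$K$ is a homology cell of exponent $d$ for some positive integer $d$.*

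*The kernel can be chosen of degree 1 if and only if $K$ is a homology cell of exponent 1.* □

## 4. Kernels without the Spanning Condition

In this section $\tau:K\times K\to\mathbf R^N$ is any kernel, with $n$ and $N$ arbitrary. Lemma 3.1.2 remains valid with the same proof. The degree is replaced by a homotopy class.

**Lemma 4.1** *Let $\tau$ be universal. Let $E$ be a nonempty relatively open subset of $K$, identified by a homeomorphism with an open subset of $\mathbf R^k$, $k\ge1$. Then $E$ contains a closed ball, with center $p$, on whose boundary $\tau(\cdot,p)$ is not null-homotopic in $V(p)\setminus0$.*

**Proof.** Choose $x_1\in E$ at which $r=\dim V(x_1)$ is largest, and choose points $a_1,\dots,a_r\in K$ such that the vectors $\tau(a_i,x_1)$ are independent. For $x$ in a neighborhood $E_1$ of $x_1$, the vectors $\tau(a_i,x)$ form a basis of $V(x)$. Let $A(x):V(x)\to\mathbf R^r$ be the coordinate map.

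The map $A(x)\tau(u,x)$ is continuous on $K\times E_1$ and spans $\mathbf R^r$ for each $x$. As in Theorem 3.1.3, it follows that $Z\cap E_1$ is closed in $E_1$. By Lemma 3.1.2(iii), $E_1$ contains a closed ball $D$ on which $T(x)=V(x)$. Let $p$ be its center.

Suppose that $\tau(\cdot,p)|\partial D$ is null-homotopic in $V(p)\setminus0$. Applying $A(p-tz)$ to the homotopy (5), we see that $x\mapsto A(x)\tau(p,x)$ is null-homotopic as a map $\partial D\to\mathbf R^r\setminus0$. It therefore has a zero-free extension $e$ to $D$. The map equal to $A(x)^{-1}e(x)$ on $D$ and to $\tau(p,x)$ elsewhere is a zero-free selection, a contradiction. □

An *open triod* is the union of three half-lines with a common endpoint and no other intersections.

**Theorem 4.2** *Suppose that $K$ has a relatively open subset homeomorphic to the product of an open triod and $\mathbf R^{k-1}$, $k\ge1$. Then $K$ carries no universal kernel, for any $N$.*

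**Proof.** Write the subset as the union of three half-spaces $H_1,H_2,H_3$ with a common boundary. Identify $H_1\cup H_2$ with $\mathbf R^k$, with the origin $x_0$ on that boundary, and let $S$ be its unit sphere. Suppose that $\tau$ is universal, and let
$$\beta=\tau(\cdot,x_0)|S:\ S\to V(x_0)\setminus0.$$

Let $\Pi_p$ be the orthogonal projection onto $V(p)$. For all $u\in K$,
$$\|\Pi_p\tau(u,x_0)-\tau(u,p)\|\le\|\tau(u,x_0)-\tau(u,p)\|,$$
and the right side tends to zero uniformly as $p\to x_0$. Hence, for $p$ close to $x_0$, the map $\Pi_p$ is one-to-one on $V(x_0)$, and $\tau(\cdot,p)|S\simeq\Pi_p\beta$ in $V(p)\setminus0$.

Apply Lemma 4.1 to obtain a point $p_1$ in the open half-space $H_1$, close to $x_0$. In $\mathbf R^k\setminus\{p_1\}$, the sphere $S$ is homotopic to a small sphere about $p_1$. Thus $\Pi_{p_1}\beta$ is not null-homotopic, and neither is $\beta$.

A map into $V'\setminus0$, with $V'$ a proper subspace of $V(p_1)$, is null-homotopic in $V(p_1)\setminus0$. So $\Pi_{p_1}:V(x_0)\to V(p_1)$ is an isomorphism. The same argument in $H_3\cup H_2$ gives a point $p_3$ in the open half-space $H_3$, as close to $x_0$ as we wish, for which $\Pi_{p_3}:V(x_0)\to V(p_3)$ is an isomorphism.

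It follows that $\tau(\cdot,p_3)|S\simeq\Pi_{p_3}\beta$ is not null-homotopic in $V(p_3)\setminus0$. But $\tau(\cdot,p_3)$ has no zero on the unit ball of $H_1\cup H_2$, a contradiction. □

Theorem 4.2 applies to every finite tree with a vertex of degree three, and to its product with a cube. These sets are compact contractible absolute neighborhood retracts. On them, Corollary 3.1.5 of [17] cannot be repaired by any kernel that vanishes exactly on the diagonal.

Lemma 4.1 also bounds the number of components of a kernel from below, and on a ball the bound is attained.

**Theorem 4.3** *The least $N$ for which the closed unit ball $K$ of $\mathbf R^n$ carries a universal kernel with values in $\mathbf R^N$ is $\min\{n,3\}$.*

**Proof.** By Lemma 4.1, there is a map $S^{n-1}\to S^{r-1}$ that is not null-homotopic, with $1\le r\le N$. This forces $r\ge2$ if $n\ge2$, and $r\ge3$ if $n\ge3$. For $n\le3$, the kernel $u-x$ attains the bound.

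Let $n>3$. Ivanov, Mikhailov and Wu [9, Theorem 1], completing work of Curtis and others, proved that $\pi_j(S^2)\ne0$ for all $j\ge2$. So there is a map $h:S^{n-1}\to S^2$ that is not null-homotopic. Put $\tau(x,x)=0$ and, for $u\ne x$,
$$\lambda=\min\Big\{1,\frac{1-\|x\|}{\|u-x\|}\Big\},\qquad\tau(u,x)=\|u-x\|\;h\Big(\frac{\lambda u-x}{\|\lambda u-x\|}\Big).$$
If $\lambda u=x$, then $\|u-x\|=\|u\|-\|x\|\le1-\|x\|$, which gives $\lambda=1$ and $u=x$. Hence $\tau$ is a well-defined kernel.

For $\|x\|=1$ we have $\tau(u,x)=\|u-x\|h(-x)$. A zero-free selection would be a positive multiple of $h(-x)$ on the sphere. After normalization it would extend $x\mapsto h(-x)$ over the ball, which is impossible. By Lemma 3.1.2(i), $\tau$ is universal. □

Two examples show that the spanning condition is needed in Theorem 3.3.2.

**Example 4.4** Let $K=\{(a,b)\in\mathbf R^2:|b|\le|a|\le1\}$, and let $\rho_a$ be the projection of $\mathbf R$ onto $[-|a|,|a|]$. The kernel
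$$\tau((a',b'),(a,b))=(a'-a,\ \rho_a(b')-b)$$
spans $\mathbf R^2$ at every point except the origin. Extend a given $f=(f_1,f_2)$ continuously to $[-1,1]^2$. By Brouwer's theorem, the map
$$(a,b)\mapsto\big(\rho_1(a-f_1(a,b)),\ \rho_a(b-f_2(a,b))\big)$$
has a fixed point. It lies in $K$ and solves $VLIP(f,\tau,K)$. Thus $\tau$ is universal, although $\operatorname{int}(K)$ is disconnected.

**Example 4.5** Let $K$ be the complex projective plane, realized as the rank one orthogonal projections in the 9-dimensional space of Hermitian $3\times3$ matrices with the trace inner product. With $Q=I-x$, put
$$\tau(u,x)=QuQ-\tfrac12\operatorname{tr}(QuQ)\,Q.$$
For $u\ne x$ the matrix $QuQ$ has rank one, while $Q$ has rank two. So $\tau$ is a kernel.

If $Qf(x)Q$ is a multiple of $Q$, then $x$ is a solution. If this never happened, the eigenline of the larger eigenvalue of $Qf(x)Q$ on the range of $Q$ would define a continuous self-map of $K$ without fixed points. This is impossible, since the Lefschetz number of a self-map of $K$ has the form $1+k+k^2$ with $k$ an integer. So $\tau$ is universal, although $K$ is not acyclic over any field.

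## 5. Applications

We now make the condition of Theorem 3.3.2 explicit for several classes of sets and compare it with the hypotheses of [17]. As before, $K\subset\mathbf R^n$ is compact with at least two points, $n\ge2$, and $U=\operatorname{int}(K)$.

### 5.1. Domains in Two and Three Dimensions

**Theorem 5.1.1** *If $K$ is the union of a topological $(n-1)$-sphere $\Sigma\subset\mathbf R^n$ and its bounded complementary domain, then $K$ carries a universal nondegenerate kernel of degree 1. For $n=2,3$, no other compact set carries a universal nondegenerate kernel.*

**Proof.** We recall the classical argument that such a set is a homology cell of exponent 1 (compare [15]). By the Jordan–Brouwer theorem and Alexander duality, $U$ is the bounded complementary domain, is dense in $K$, and is acyclic.

Let $x\in\Sigma$ and $\epsilon>0$. Choose a relatively open $(n-1)$-cell $D\subset\Sigma$ and a $\delta\in(0,\epsilon)$ such that
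$$\Sigma\cap B(x,\delta)\subset D\subset\Sigma\cap B(x,\epsilon).$$
For open balls $B$ there is a natural duality $\tilde H_j(B\setminus\Sigma)\cong H_c^{n-1-j}(\Sigma\cap B)$. Hence the map
$$\tilde H_j(B(x,\delta)\setminus\Sigma)\to\tilde H_j(B(x,\epsilon)\setminus\Sigma)$$
factors through $H_c^{n-1-j}(D)$. It is zero for $j>0$ and has rank at most one for $j=0$. So $B(x,\delta)\setminus\Sigma$ meets at most two components of $B(x,\epsilon)\setminus\Sigma$, and one of these lies outside $K$. This gives Definition 2.1(iii) with $d=1$, and Theorem 3.3.1 applies.

Conversely, let $n\le3$ and suppose that $K$ carries a universal nondegenerate kernel. By Theorem 3.2.2, $K$ is a homology cell. Open subsets of $\mathbf R^2$ and $\mathbf R^3$ have torsion-free homology, so we may take $d=1$. The universal coefficient theorem, with two uses of Definition 2.1(iii), gives the same conditions mod 2. Compactness of $K$ makes the local condition uniform. By Theorem 2.5, $\partial U$ is a topological sphere, and $U$ is its bounded complementary domain. □

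In the plane, the admissible domains are thus the topological disks. In $\mathbf R^3$ the bounding sphere may be wild, and the interior need not be simply connected. On the other hand, the star-shaped polyhedron
$$\{x\in\mathbf R^3:\ |x_3|\le\max\{|x_1|,|x_2|\}\le1\}$$
has a connected dense interior but no universal nondegenerate kernel, because $H_1(U)=\mathbf Z$.

### 5.2. Manifolds, Polyhedra and Noncontractible Domains

**Theorem 5.2.1**

(i) *A compact topological $n$-manifold with boundary $K\subset\mathbf R^n$ carries a universal nondegenerate kernel if and only if it has the rational homology of a point.*

(ii) *A compact polyhedron $K\subset\mathbf R^n$ carries one if and only if $U$ has the rational homology of a point and, for each $x\in K$, so does $U\cap B(x,\epsilon)$ for all small $\epsilon>0$.*

**Proof.** (i) Charts give conditions (i) and (iii) of Definition 2.1 for every $d$. A collar shows that $U$ is homotopy equivalent to $K$. Since $\tilde H_*(K)$ is finitely generated, some positive integer kills it exactly when it vanishes rationally.

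(ii) For small $\delta<\epsilon$, the inclusion $U\cap B(x,\delta)\subset U\cap B(x,\epsilon)$ is a homotopy equivalence. These sets and $U$ have only finitely many homotopy types, each with finitely generated homology. So one exponent serves for all of them exactly when their reduced rational homology vanishes. They are all nonempty exactly when $U$ is dense.

In both cases Theorem 3.3.2 completes the proof. □

**Example 5.2.2** A closed tubular neighborhood of a smooth real projective plane in $\mathbf R^4$ is not contractible, but it carries a universal nondegenerate kernel. By Theorem 3.2.2, every such kernel on it has even degree.

None of them satisfies the frequently imposed identity $\tau(u,x)=-\tau(x,u)$. For such a kernel the map (5) at $t=\frac12$ is odd, so the degree is odd by Borsuk's theorem. We have not determined which domains carry universal kernels with this symmetry.

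**Example 5.2.3** Let $q_1,q_2,\dots\ge2$ be integers. Let $M_k\subset\mathbf R^5$ be a regular neighborhood of a 2-complex whose only nonzero reduced homology group is $H_1=\mathbf Z/q_k$. Cut off an extreme vertex of $M_k$ by a nearby hyperplane, so that $M_k$ rests on a flat 4-cell.

Place disjoint scaled copies of the $M_k$ on the top face of a cube. Let the $k$th copy lie within $4^{-k-2}$ of the point $a+2^{-k}e$, where $a$ is the center of the face and $e$ is a unit vector parallel to one of its edges. Take the cube large enough to support all the copies, and let $K$ be the union.

Then $K$ is a manifold with boundary except at $a$, and the only nonzero reduced homology group of $U$ is $\bigoplus_k\mathbf Z/q_k$. The point $a$ has arbitrarily small neighborhoods whose intersections with $U$ have reduced homology $\bigoplus_{k\ge k_0}\mathbf Z/q_k$. Hence $K$ carries a universal nondegenerate kernel if and only if the sequence $q_k$ is bounded.

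The set $K$ retracts onto the union of the cube with any finite number of the $M_k$, so $H_1(K)$ is not finitely generated when all $q_k=2$. That choice gives an admissible domain which is not an absolute neighborhood retract. The choice $q_k=k+1$ shows that the common exponent in Theorem 3.3.2 cannot be replaced by rational acyclicity.

### 5.3. The Hypothesis of Contractible Sets of Minimizers

Corollary 3.1.4 of [17] assumes that the set of minimizers of $\langle\theta(x,y),\tau(\cdot,x)\rangle$ over $K$ is contractible. If this is to hold for every operator, it restricts both the domain and the kernel.

**Theorem 5.3.1** *Let $\tau$ be a nondegenerate kernel on a compact contractible absolute neighborhood retract $K$. Suppose that for all $x\in K$ and $v\in\mathbf R^n$, the set of minimizers of $\langle v,\tau(\cdot,x)\rangle$ over $K$ is contractible. Then $\deg\tau=\pm1$, and $K$ is a homology cell of exponent 1.*

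**Proof.** By [17, Corollary 3.1.4] with $C$ a point, $\tau$ is universal. Fix $p\in U$. Since $\deg\tau\ne0$, the set $\tau(K,p)$ is a neighborhood of $0$. Let
$$\Gamma=\{(v,u)\in S^{n-1}\times K:\ u\text{ minimizes }\langle v,\tau(\cdot,p)\rangle\text{ over }K\}.$$
This set is compact, and $\langle v,\tau(u,p)\rangle<0$ on it. So its projection to $K$ misses an open ball $B$ about $p$ with $\bar B\subset U$. Moreover, the map $(v,u)\mapsto\tau(u,p)$ is homotopic in $\mathbf R^n\setminus0$ to $(v,u)\mapsto-v$.

By Theorem 2.3, the class $c=\tau(\cdot,p)^*\iota\in H^{n-1}(K\setminus B)$ therefore pulls back to a generator of $H^{n-1}(\Gamma)\cong\mathbf Z$. Since $K$ is contractible, the Mayer–Vietoris sequence shows that the restriction $H^{n-1}(K\setminus B)\to H^{n-1}(\partial B)$ is an isomorphism. So $c$ is divisible by $\deg\tau$, and hence $\deg\tau=\pm1$. Theorem 3.2.2 gives the last assertion. □

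Among nondegenerate kernels, then, Yao's hypothesis yields solvability for all operators only on contractible homology cells of exponent 1. Theorem 3.3.2 extends this conclusion to all homology cells of finite exponent, and shows that it extends to no other compact set.
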